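# The Price of Positive Weights in Bayesian Quadrature

Claude

*Autonomous unpublished manuscript*

## Abstract

In one dimension, Bayesian quadrature with a Gaussian kernel has positive weights whenever its nodes minimise the posterior variance. Whether this extends to higher dimensions has been open. We show that it fails in every dimension $d\ge2$, even for globally optimal nodes and a Gaussian mixture target. The negative weights can be arbitrarily large, and their proportion can approach $1-(d+1)/2^d$. We then determine what it costs to remove them. For the Gaussian kernel and any target, every $n$-node rule whose weights sum to one can be replaced by a probability measure on $O(\min(d,n)\,n^2)$ nodes with at most twice the error. The order $dn^2$ cannot be improved in general, even if the factor two is replaced by any other constant.

## 1 INTRODUCTION

**The problem: Negative weights.** Many learning algorithms replace a distribution $p$ on $\mathbb R^d$ by a small weighted sample, so that

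$$\int f\,dp\;\approx\;\sum_{i=1}^n w_i f(x_i).$$

Bayesian quadrature (O'Hagan, 1991) lets the weights be arbitrary real numbers. Kernel herding and its Frank–Wolfe variants (Chen et al., 2010; Bach et al., 2012) require them to form a probability vector. A probability vector never amplifies errors in the values $f(x_i)$, and it defines a distribution that can be passed to another algorithm.

Two questions follow. Do negative weights disappear once the nodes are placed optimally? If they do not, how many more nodes does a positive rule need to reach the same accuracy on the same target?

On the line, the first question has a positive answer for the Gaussian kernel (Karvonen et al., 2019), so the second does not arise. The proof uses Chebyshev systems, which have no counterpart in higher dimensions, and that work leaves the multivariate case open.

**Summary of contributions.** We answer both questions. First, in every dimension $d\ge2$ we construct targets for which every optimal design has large negative weights (Theorem 1). Seven nodes in the plane suffice. The result covers the Gaussian kernel and sufficiently smooth Matérn kernels.

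Second, we give targets on which a nonnegative rule needs order $dn^2$ nodes to compete with $n$ signed nodes (Theorem 2).

Third, we prove a matching upper bound for the Gaussian kernel, with no assumption on the target or the lengthscale (Theorem 3). The main step constructs a subspace of dimension $(d+1)n^2$ that approximates the feature map to within a multiple of a posterior *variance*. Interpolation alone gives a posterior standard deviation, which is too large for our purpose.

## 2 SIGNED AND POSITIVE QUADRATURE

### 2.1 Optimal Designs

An *$n$-node rule* is a signed measure $q=\sum_{i=1}^n w_i\delta_{x_i}$ with nodes anywhere in $\mathbb R^d$. We call it *normalised* if $\sum_iw_i=1$, and *convex* if it is also nonnegative. Its error under a kernel $k$ is the maximum mean discrepancy,

$$\operatorname{MMD}^2(p,q)=\iint k(x,y)\,d(p-q)(x)\,d(p-q)(y).$$

Equivalently, $\operatorname{MMD}(p,q)=\|\int\phi\,d(p-q)\|$ for any feature map with $\langle\phi(x),\phi(y)\rangle=k(x,y)$.

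For fixed nodes, the Bayesian quadrature weights minimise this error. The squared minimum is the posterior variance of the integral under a Gaussian process prior with covariance $k$ (Huszár and Duvenaud, 2012). An *optimal design*, meaning a set of $n$ nodes of least posterior variance, is therefore the node set of an $n$-node rule of least MMD.

Karvonen et al. (2019, Corollary 1) show that locally optimal designs on an interval have positive weights when the kernel is smooth and totally positive. This class includes the Gaussian kernel.

### 2.2 Spectral Bounds for Positive Weights

Positive rules have been analysed through the eigenvalues of the kernel integral operator on $L^2(p)$. Hayakawa et al. (2022) bound the squared error by a tail sum of these eigenvalues, and Hayakawa (2026) develops related convex-geometric bounds. Neumayer et al. (2026) gain a factor $1/n$ over the tail sum, matching the general spectral bound for signed weights.

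These results do not compare the best positive rule with the best signed rule on a given target. For example, let $p=(1-\tau)\delta_0+\tau\mathcal N(0,I)$ and use the Gaussian kernel. One node has error at most $2\tau$. For any fixed number of nodes, however, the eigenvalue tail is at least a constant times $\tau$, so the spectral bounds give only error of order $\sqrt\tau$. Our comparisons are with the actual error of the signed rule.

## 3 RELATING MMD TO MOMENTS

Our counterexamples use targets that are narrow relative to the lengthscale. Kernel quadrature is known to resemble polynomial quadrature in this regime (Minka, 2000; Karvonen and Särkkä, 2020). We need a version that puts no restriction on the competing nodes or weights.

Call $k$ *smooth of order $t$* if

$$k(x,y)=\int e^{\mathrm i\langle\omega,x-y\rangle}S(\omega)\,d\omega,\qquad \int(1+|\omega|^{2t+2})S(\omega)\,d\omega<\infty,$$

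where $S$ is even and bounded away from zero on compact sets. Gaussian kernels are smooth of every order. A Matérn kernel is smooth of order $t$ when its smoothness parameter exceeds $t+1$.

Fix a function $b>0$ with $b(0)=1$ whose Fourier transform is smooth and compactly supported. To obtain one, take $\beta\ne0$ with such a transform, convolve $|\beta|^2$ with a Gaussian, and normalise. For a measure $\nu$, write $\nu_h$ for its image under $x\mapsto hx$.

**Lemma 1.** *Let $k$ be smooth of order $t$. Let $\lambda$ be a finitely supported probability measure, and let $\nu$ be a rule with the same moments up to degree $t$. There are finite Gaussian mixtures $p_h$ with the following properties as $h\to0$.*

1. *$\operatorname{MMD}(p_h,\nu_h)=O(h^{t+1})$.*
2. *Suppose rules $q^{(h)}=\sum_iw_i\delta_{x_i}$ satisfy $\operatorname{MMD}(p_h,q^{(h)})=O(h^{t+1})$ along a sequence $h\to0$. Define*
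$$\tilde q^{(h)}=\sum_iw_i\,b(x_i)\,\delta_{x_i/h}.$$
*Then the moments of $\tilde q^{(h)}$ of degree at most $t$ converge to those of $\lambda$, and its moments of degree $t+1$ stay bounded.*

*Proof.* Taylor's theorem gives $|\hat\lambda(\omega)-\hat\nu(\omega)|\le C|\omega|^{t+1}$. Hence

$$\operatorname{MMD}^2(\lambda_h,\nu_h)=\int|\hat\lambda(h\omega)-\hat\nu(h\omega)|^2S(\omega)\,d\omega=O(h^{2t+2}).$$

Let $p_h$ be the convolution of $\lambda_h$ with a Gaussian so narrow that $\operatorname{MMD}(p_h,\lambda_h)\le h^{t+1}$. Dominated convergence makes this possible, and the first claim follows.

For each multi-index $\alpha$, the function $x^\alpha b(x)$ has a smooth, compactly supported Fourier transform. By Fourier inversion and Cauchy–Schwarz, its integrals under two measures differ by at most $C_\alpha$ times their MMD. Apply this to $q^{(h)}$ and $\lambda_h$, and divide by $h^{|\alpha|}$:

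$$\int y^\alpha\,d\tilde q^{(h)}(y)=\int y^\alpha b(hy)\,d\lambda(y)+O(h^{t+1-|\alpha|}).$$

This gives the second claim. ∎

## 4 OPTIMAL DESIGNS WITH NEGATIVE WEIGHTS

Fix an integer $s\ge2$, and put $t=2s+1$ and $r=\binom{s+d}{d}$. We seek a signed rule that has the moments of a probability measure and is determined, among $n$-node rules, by those moments. Throughout this section we assume

$$r<n<\frac1{d+1}\binom{t+d}{d}\qquad\text{or}\qquad(d,s,n)=(2,2,7).\tag{1}$$

### 4.1 Rules Determined by Their Moments

For parameters $\vartheta=(w_i,x_i)_{i\le n}$, let $m(\vartheta)=(\sum_iw_ix_i^\alpha)_{|\alpha|\le t}$. Call $\vartheta$ *rigid* if $m(\vartheta_j)\to m(\vartheta)$ implies $\vartheta_j\to\vartheta$ after relabelling the nodes.

We use two published results on complex homogeneous polynomials. Here "general" means outside a proper algebraic subset.

* Let $t\ge5$ be odd and $n<\binom{t+d}{d}/(d+1)$. A general sum of $n$ $t$-th powers of linear forms in $d+1$ variables has only one such decomposition, up to the order of its summands (Chiantini et al., 2017, Theorem 1.1). The exceptional cases in that theorem have degree 3, 4 or 6.
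* A general quintic in three variables has exactly one decomposition into seven fifth powers (Hilbert, 1888; see Galuppi and Mella, 2019).

**Lemma 2.** *Under (1), the rigid parameters contain an open dense subset of $\mathbb R^{n(d+1)}$.*

*Proof.* Allow complex parameters. Up to fixed nonzero factors, $m(\vartheta)$ lists the coefficients of $\sum_iw_i(z_0+x_i^\top z)^t$. Each nonzero summand determines its pair $(w_i,x_i)$.

Let $\Sigma$ be the Zariski closure of the image of $m$. Then $m$ induces a dominant morphism of irreducible varieties $\mathbb C^{n(d+1)}/\mathfrak S_n\to\Sigma$. By the results above, its general fibre is a single point. In characteristic zero this makes it birational, so it is an isomorphism over a nonempty Zariski-open set $\Omega\subseteq\Sigma$.

Suppose $m(\vartheta)\in\Omega$ and $m(\vartheta_j)\to m(\vartheta)$. Then $m(\vartheta_j)\in\Omega$ eventually, and continuity of the inverse gives convergence up to permutation. So every point of $m^{-1}(\Omega)$ is rigid. This set is nonempty and Zariski-open, so its real points are open and dense. ∎

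### 4.2 A Small Rule Inside the Moment Cone

Let $\mathcal C$ be the convex cone of moment vectors, up to degree $t$, of finitely supported nonnegative measures. The next lemma uses the Gaussian cubature construction of Berens et al. (1995).

**Lemma 3.** *There is a convex rule with $r$ nodes and strictly positive weights whose moment vector lies in the interior of $\mathcal C$.*

*Proof.* Give $y\in[-1,1]^d$ a probability density proportional to $\prod_{a<c}(y_a-y_c)^2$. Let $\lambda_*$ be the law of the vector $\sigma(y)$ of the $d$ elementary symmetric polynomials of $y$.

If $\deg f\le t$, then $f(\sigma(y))\prod_{a<c}(y_a-y_c)^2$ has degree at most $2(s+d)-1$ in each variable. The product Gauss–Legendre rule with $s+d$ nodes per coordinate therefore integrates it exactly. Grid points with a repeated coordinate contribute zero. The others merge under $\sigma$ into $\binom{s+d}{d}=r$ nodes with positive weights. This gives a convex rule with the moments of $\lambda_*$.

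If this moment vector were not interior, a supporting hyperplane would give a nonzero polynomial $f\ge0$ with $\int f\,d\lambda_*=0$. Then $f\circ\sigma$ would vanish identically. This contradicts the algebraic independence of the elementary symmetric polynomials. ∎

### 4.3 The Counterexample

**Theorem 1.** *Assume (1), let $k$ be smooth of order $t$, and let $B\ge1$. There is a finite Gaussian mixture $p$ on $\mathbb R^d$ for which an optimal $n$-node design exists, and every optimal design has $r$ positive Bayesian quadrature weights and $n-r$ weights below $-B$. The weights of any $n$-node rule whose error is within a factor $B$ of optimal satisfy the same inequalities.*

*Proof.* Start from the rule of Lemma 3. Add $n-r$ copies of its first node, each with weight $-2B$, and increase the first weight by $2B(n-r)$. The moments do not change.

By Lemma 2, an arbitrarily small perturbation gives a rigid rule with distinct nodes. Divide its weights by their sum, which is close to one. This preserves rigidity. Call the resulting rule $\nu$ and its parameters $\vartheta$.

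For a small enough perturbation, $\nu$ has $r$ positive weights and $n-r$ weights below $-B$, and its moment vector remains in $\mathcal C$. It therefore shares its moments with a finitely supported probability measure $\lambda$. Take the targets $p_h$ from Lemma 1.

Choose a compact neighbourhood $K$ of $\vartheta$ on which the nodes remain distinct and the weight inequalities hold. We claim that, for small $h$, every $n$-node rule with

$$\operatorname{MMD}(p_h,q)\le B\operatorname{MMD}(p_h,\nu_h)\tag{2}$$

has $(w_i,x_i/h)_{i\le n}\in K$ after relabelling. Otherwise, take a sequence of exceptions with $h\to0$. Lemma 1 and rigidity give $(w_ib(x_i),x_i/h)_{i\le n}\to\vartheta$. Thus $x_i\to0$ and $b(x_i)\to1$, so $(w_i,x_i/h)_{i\le n}\to\vartheta$, a contradiction.

Fix such an $h$ and set $p=p_h$. The rule $\nu_h$ satisfies (2), so the infimum of the error equals its infimum over a compact set of rules with distinct nodes. It is therefore attained. The weights of a minimiser are optimal for its nodes, so they are the Bayesian quadrature weights. Finally, every rule within a factor $B$ of the minimum satisfies (2). ∎

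Thus an optimal seven-node design in the plane can have an arbitrarily large negative weight. For fixed $d\ge2$, take the largest $n$ allowed by (1) and let $s\to\infty$. The proportion of negative weights tends to

$$1-\frac{d+1}{2^d}.$$

This is $1/4$ in the plane and $1/2$ in three dimensions. The expression vanishes at $d=1$, in agreement with the univariate theorem.

## 5 HOW MANY POSITIVE NODES ARE NEEDED

Theorem 1 leaves open the possibility that a few extra nodes would restore positivity. We now rule this out. The signed rule below comes from symmetrisation on the Boolean cube (Minsky and Papert, 1969), and is related to Lee's (2016) decompositions of elementary symmetric polynomials. The distinction between signed and positive sums of powers is studied by Reznick (1992).

**Theorem 2.** *Let $s\ge2$ and $d\ge t=2s+1$, let $k$ be smooth of order $t$, and set*

$$n=2\sum_{j=0}^s\binom dj,\qquad N=\binom d{2s+1}.$$

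*For every $B\ge1$, there are a finite Gaussian mixture $p$ on $\mathbb R^d$ and a normalised $n$-node rule $q$ such that every nonnegative rule with fewer than $N$ nodes has error greater than $B\operatorname{MMD}(p,q)$.*

*Proof.* Let $U_j$ be uniform on the points of $\{0,1\}^d$ with exactly $j$ ones, and put $\lambda=U_t$. A monomial involving $l$ distinct variables has $U_j$-mean $\binom jl/\binom dl$. Hence, for $\deg f\le t$, the integral $\int f\,dU_j$ is a polynomial in $j$ of degree at most $t$.

Apply Lagrange interpolation at the $t+1$ levels $0,\dots,s$ and $d-s,\dots,d$. This gives a linear combination $\nu$ of the corresponding $U_j$ with the same moments as $\lambda$ up to degree $t$. It is a normalised $n$-node rule.

On the other hand, $\lambda$ is the only nonnegative measure with these moments. Since $t\ge5$, any such measure gives integral zero to

$$y_a^2(1-y_a)^2\quad(a=1,\dots,d)\qquad\text{and}\qquad\Big(\sum_ay_a-t\Big)^2.$$

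It is therefore supported on the $N$ atoms of $\lambda$. The moments of $\prod_{a\in A}y_a$ with $|A|=t$ determine the mass of each atom.

Take $p=p_h$ and $q=\nu_h$ from Lemma 1. If the conclusion failed for every $h$, there would be nonnegative rules $q^{(h)}$ with fewer than $N$ nodes and error $O(h^{t+1})$. The measures $\tilde q^{(h)}$ are nonnegative, and have bounded mass and bounded moments of the even degree $t+1$. They are therefore tight, and their monomials of degree at most $t$ are uniformly integrable.

A subsequence converges weakly to a nonnegative measure with the moments of $\lambda$, which must be $\lambda$ itself. But a weak limit of nonnegative measures with fewer than $N$ atoms has fewer than $N$ atoms. This is a contradiction. ∎

For fixed $s$ and $d\to\infty$,

$$N\sim\frac{(s!)^2}{4\,(2s+1)!}\;d\,n^2.\tag{3}$$

With $s=2$, a signed rule with $d^2+d+2$ nodes can beat every nonnegative rule with fewer than $\binom d5$ nodes by an arbitrarily large factor.

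## 6 REMOVING NEGATIVE WEIGHTS

We now show that the order in (3) is always sufficient for the Gaussian kernel. By rescaling the space we may assume $k(x,y)=e^{-|x-y|^2}$.

### 6.1 Approximating Features to Second Order

Let $L$ be the complex $L^2$ space of the standard Gaussian measure on $\mathbb R^d$, and let $e_x(\xi)=e^{\mathrm i\langle\xi,x\rangle}$. Then $\langle e_x,e_y\rangle=e^{-|x-y|^2/2}$, so

$$\phi(x)=e_x\otimes e_x\in L\otimes L$$

is a feature map for $k$. Given nodes $x_1,\dots,x_n$, let $V$ be the span of the $e_{x_i}$ and let $\Pi$ be the orthogonal projection onto $V$. Put

$$P(x)=\|e_x-\Pi e_x\|.$$

Thus $P(x)^2$ is the posterior variance at $x$ under the kernel $\sqrt k$. An accurate rule forces this variance to be small on average, whatever the signs of its weights.

**Lemma 4.** *For any rule $q=\sum_{i\le n}w_i\delta_{x_i}$ and any finite measure $p$,*

$$\int(1-P^2)\,dp\;\ge\;\sum_iw_i-\sqrt n\operatorname{MMD}(p,q).$$

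*Proof.* The rank-one operators $e_xe_x^*$, with the Hilbert–Schmidt inner product, form another feature map for $k$. We have $1-P(x)^2=\langle\Pi,e_xe_x^*\rangle_{\rm HS}$ and $\|\Pi\|_{\rm HS}\le\sqrt n$. The integrals of $1-P^2$ under $p$ and $q$ therefore differ by at most $\sqrt n\operatorname{MMD}(p,q)$. This function equals one at every node. ∎

The distance from $\phi(x)$ to $V\otimes V$ is of order $P(x)$. Combined with Lemma 4, that would lose a square root in the error. The next lemma avoids the loss by enlarging the subspace by a factor $d+1$.

**Lemma 5.** *For any $n$ nodes in $\mathbb R^d$, there is a subspace $W\subset L\otimes L$ of complex dimension at most $(d+1)n^2$ such that*

$$\operatorname{dist}(\phi(x),W)\le(1+\sqrt{nd})\,P(x)^2\qquad\text{for all }x\in\mathbb R^d.$$

*Proof.* Write $u=\Pi e_x$, $\rho=e_x-u$ and $P=\|\rho\|$. Define

$$G=u\otimes\rho-\rho\otimes u=u\otimes e_x-e_x\otimes u,\qquad J=\Pi\otimes I-I\otimes\Pi.$$

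Then $\|J\|\le1$ and $JG=u\otimes\rho+\rho\otimes u$, so

$$\phi(x)=u\otimes u+JG+\rho\otimes\rho.\tag{4}$$

The first term lies in $V\otimes V$, and the last has norm $P^2$. We approximate $G$ by approximating its derivatives and then inverting the differentiation.

*Step 1: a derivative bound.* Let $\partial_a=\partial/\partial\xi_a$. Its adjoint on $L$ is $\partial_a^*=\xi_a-\partial_a$. Gaussian integration by parts gives $\|\partial_a^*f\|^2=\|\partial_af\|^2+\|f\|^2$ for $f\in V$.

The space $V$ is invariant under $\partial_a$. For an orthonormal basis $(f_j)$ of $V$, it follows that

$$\sum_j\|\Pi\partial_a^*f_j\|^2=\sum_{j,l}|\langle f_j,\partial_af_l\rangle|^2=\sum_l\|\partial_af_l\|^2.$$

Subtracting gives $\sum_j\|(I-\Pi)\partial_a^*f_j\|^2=\dim V\le n$. Hence $(I-\Pi)\partial_a^*$ has operator norm at most $\sqrt n$ on $V$.

Set $v_a=(\partial_a-\mathrm ix^{(a)})u\in V$, where $x^{(a)}$ is the $a$-th coordinate of $x$. The operator $\partial_a-\mathrm ix^{(a)}$ annihilates $e_x$, so also $v_a=-(\partial_a-\mathrm ix^{(a)})\rho$. Since $\rho\perp V$,

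$$\|v_a\|^2=-\langle\partial_a\rho,v_a\rangle=-\langle\rho,(I-\Pi)\partial_a^*v_a\rangle\le\sqrt n\,P\,\|v_a\|.$$

Thus $\|v_a\|\le\sqrt n\,P$.

*Step 2: the derivatives of $G$ are close to $V\otimes V$.* Let $D=(D_1,\dots,D_d)$, where $D_a=\partial_a\otimes I-I\otimes\partial_a$. Replacing $\partial_a$ by $\partial_a-\mathrm ix^{(a)}$ in both terms leaves $D_a$ unchanged. Therefore

$$D_aG=v_a\otimes e_x+e_x\otimes v_a=(v_a\otimes u+u\otimes v_a)+(v_a\otimes\rho+\rho\otimes v_a).$$

The first bracket lies in $V\otimes V$. The second is a sum of two orthogonal terms, and has squared norm $2\|v_a\|^2P^2\le2nP^4$. Summing over $a$,

$$\operatorname{dist}\big(DG,(V\otimes V)^d\big)\le\sqrt{2nd}\,P^2.\tag{5}$$

*Step 3: inverting $D$.* Let $\mathcal A$ be the linear span of all $e_y\otimes e_z-e_z\otimes e_y$. It contains $G$. View $F\in\mathcal A$ as a function of $(\xi,\xi')$, and change to the independent standard Gaussian coordinates $\zeta_\pm=(\xi\pm\xi')/\sqrt2$.

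In these coordinates $D=\sqrt2\,\nabla_{\zeta_-}$. The function $F$ is odd in $\zeta_-$, so its conditional mean given $\zeta_+$ is zero. The Gaussian Poincaré inequality, $\operatorname{Var}f\le\mathbb E|\nabla f|^2$, applied in $\zeta_-$ gives

$$\|F\|\le\|DF\|/\sqrt2.$$

Consequently $DF\mapsto F$ is a well-defined linear map of norm at most $1/\sqrt2$. Extend it by continuity to the closure of $D\mathcal A$, and by zero on the orthogonal complement. The resulting operator $T:(L\otimes L)^d\to L\otimes L$ does not depend on $x$, and $TDG=G$.

Finally, set

$$W=V\otimes V+JT\big((V\otimes V)^d\big).$$

Its dimension is at most $(d+1)n^2$. By (5), $JG=JTDG$ lies within $\sqrt{nd}\,P^2$ of $W$. Equation (4) completes the proof. ∎

### 6.2 Sparsifying a Positive Measure

We also need to thin a positive measure while preserving its component in $W$. The following elementary lemma uses iterated rounding in the manner of Beck and Fiala (1981) and Bansal (2019). Its gain of $M^{-1/2}$ parallels the bound of Neumayer et al. (2026).

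**Lemma 6.** *Let $\lambda=\sum_jm_j\delta_{y_j}$ be a finitely supported nonnegative measure, and let $W$ be a subspace of feature space of real dimension $R$. Choose $c_j>0$ with $c_j\ge\operatorname{dist}(\phi(y_j),W)$, and put $\Delta=\sum_jm_jc_j$. For every integer $M\ge1$, there is a nonnegative rule $\lambda'$ with the same mass as $\lambda$, at most $M+2R+4$ nodes, and*

$$\operatorname{MMD}(\lambda,\lambda')\le\Delta\sqrt{2/M}.$$

*Proof.* Assume $\lambda\ne0$. Put $z_j^0=Mm_jc_j/\Delta$, splitting atoms into copies so that every $z_j^0\le1$. Let $g_j$ be the component of $\phi(y_j)/c_j$ orthogonal to $W$, so that $\|g_j\|\le1$. For $z$ with entries in $[0,1]$, define

$$\lambda_z=\sum_j\frac{\Delta z_j}{Mc_j}\delta_{y_j},\qquad \Psi(z)=\Big\|\sum_j(z_j-z_j^0)g_j\Big\|^2+2\sum_jz_j(1-z_j).$$

Then $\lambda_{z^0}=\lambda$ and $\Psi(z^0)\le2M$. We move $z$ while preserving $\sum_jz_j=M$, the mass of $\lambda_z$, and the projection of $\int\phi\,d\lambda_z$ onto $W$. These are $R+2$ linear constraints.

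Suppose $l\ge2(R+2)$ coordinates lie strictly between zero and one. The directions supported on them that preserve the constraints form a space of dimension at least $l/2$. The quadratic form $a\mapsto\|\sum_ja_jg_j\|^2$ has trace at most $l$ on these coordinates. So some admissible unit direction $a$ has $\|\sum_ja_jg_j\|^2\le2$.

Along that direction, $\Psi$ is concave. We can therefore move to one endpoint of the feasible segment without increasing $\Psi$, and at least one more coordinate becomes zero or one.

When this process stops, fewer than $2R+4$ coordinates are fractional and at most $M$ equal one. Moreover,

$$\operatorname{MMD}(\lambda,\lambda_z)=\frac\Delta M\Big\|\sum_j(z_j-z_j^0)g_j\Big\|\le\frac\Delta M\sqrt{2M}.\qquad∎$$

### 6.3 The Upper Bound

**Theorem 3.** *Let $k$ be a Gaussian kernel of any lengthscale, and let $p$ be any probability measure on $\mathbb R^d$. Let $q$ be an $n$-node rule, and put $\varepsilon=\operatorname{MMD}(p,q)$ and $\eta=|1-\sum_iw_i|$. For every $\theta\in(0,1]$, there is a convex rule $q^+$ with at most*

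$$214\,\min(d,n)\,n^2/\theta^2$$

*nodes such that*

$$\operatorname{MMD}(p,q^+)\le(1+\theta)\,\varepsilon+\theta\eta/\sqrt n.$$

*In particular, if $q$ is normalised then $\operatorname{MMD}(p,q^+)\le(1+\theta)\operatorname{MMD}(p,q)$.*

*Proof.* Put $d'=\min(d,n)$, $\tau=\sqrt n\,\varepsilon+\eta$ and $M=\lceil100d'n^2/\theta^2\rceil$. If $\tau=0$, then $p$ and $q$ have the same Fourier transform, so $q=p$ is already convex. Assume $\tau>0$.

*Reducing the dimension.* Choose an affine subspace $E$ of dimension $d'$ containing the nodes, and let $\pi$ be the orthogonal projection onto it. For $y\in E$,

$$k(x,y)=e^{-|x-\pi x|^2}k(\pi x,y).$$

Thus $e^{-|x-\pi x|^2}\phi(\pi x)$ is the orthogonal projection of $\phi(x)$ onto the closed span of $\phi(E)$. Let $p'$ be the image of the measure $e^{-|x-\pi x|^2}p(dx)$ under $\pi$. It has mass at most one, and Pythagoras' theorem gives

$$\operatorname{MMD}^2(p,p')+\operatorname{MMD}^2(p',q)=\varepsilon^2.$$

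Identify $E$ with $\mathbb R^{d'}$, and define $\phi$, $P$ and $W$ there. Lemma 4 yields

$$\big(1-p'(E)\big)+\int P^2\,dp'\le\tau.\tag{6}$$

*Sparsifying.* By the law of large numbers, there is a finitely supported nonnegative measure $\lambda=\sum_jm_j\delta_{y_j}$ on $E$, with the same mass as $p'$, such that

$$\operatorname{MMD}(p',\lambda)\le\tau/\sqrt M,\qquad\int P^2\,d\lambda\le2\tau.$$

Put $c_j=\operatorname{dist}(\phi(y_j),W)+\tau$. By Lemma 5,

$$\Delta=\sum_jm_jc_j\le2\tau(1+\sqrt{nd'})+\tau\le5\tau\sqrt{nd'}.$$

Apply Lemma 6 with $R\le2(d'+1)n^2$ to obtain $\lambda'$.

*Restoring the mass.* By (6), the mass missing from $\lambda'$ is at most $\tau$. Spread it evenly over $M$ points whose pairwise kernel values are at most $1/M$. The added measure has feature norm at most $\tau\sqrt{2/M}$. Call the resulting convex rule $q^+$.

The triangle inequality gives

$$\operatorname{MMD}(p,q^+)\le\varepsilon+\frac{\tau}{\sqrt M}\Big(1+5\sqrt{2nd'}+\sqrt2\Big)\le\varepsilon+10\tau\sqrt{\frac{nd'}M}\le\varepsilon+\frac{\theta\tau}{\sqrt n}.$$

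This is the stated error bound. The number of nodes is at most $2M+4(d'+1)n^2+4\le214\,d'n^2/\theta^2$. ∎

Theorem 2 and (3) show that this count is sharp, up to a constant depending on $s$, along $n\asymp d^s$ for every integer $s\ge2$. In particular, suppose that $Cd^\alpha n^\beta$ nonnegative nodes always matched $n$ normalised signed nodes to within a constant factor. Then $\alpha+s\beta\ge2s+1$ for all $s\ge2$. This forces $\beta\ge2$, and it forces $\alpha\ge1$ when $\beta=2$.

## 7 DISCUSSION

### 7.1 Choice of Kernel

Theorems 1 and 2 hold for all sufficiently smooth stationary kernels in the sense of Section 3. Theorem 3 uses the structure of the Gaussian kernel, and no such bound holds for arbitrary kernels.

To see this, take orthonormal vectors $g_0,\dots,g_N$. Let $p$ be uniform on $N$ points with features $g_1,\dots,g_N$, whose mean is $\mu$. Add two points with features $\mu+g_0$ and $\mu+2g_0$. Weights $2$ and $-1$ on these two points give an exact normalised rule. An exact nonnegative rule cannot use either point, so it needs $N$ nodes.

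### 7.2 Normalisation

Some dependence on $\eta$ in Theorem 3 is necessary. If $p$ is spread over a very large region, the zero rule has arbitrarily small error. Every convex $N$-node rule has feature norm at least $N^{-1/2}$, because the kernel is nonnegative and equals one on the diagonal. Its error therefore stays bounded away from zero.

The theorem does not depend on the separation of the nodes or the size of the weights. It applies to rules with arbitrarily large $\sum_i|w_i|$, and returns one for which this sum is one.

## 8 CONCLUSIONS

Optimising the nodes does not make Bayesian quadrature weights positive in any dimension above one. Nor does it keep them bounded uniformly over targets. For the Gaussian kernel and normalised rules, the benefit of negative weights is nevertheless polynomial. The accuracy of $n$ signed nodes can always be matched, within a factor of two, by $O(\min(d,n)\,n^2)$ convex nodes, and order $dn^2$ is sometimes necessary.

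### 8.1 Future Work

Our counterexamples are Gaussian mixtures. We have not decided whether optimal weights are always positive when the target is a single isotropic Gaussian. When the node count is bounded in terms of $n$ alone, our results place the exponent between $5/2$ and $3$. In fixed dimension, a bound smaller than $n^2$ may hold.
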